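# THE CONNECTEDNESS AND HOMOTOPY TYPE OF WEAKLY EFFICIENT SOLUTION SETS OF SIGN-TRANSITIVE VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector equilibrium problems whose bifunction $f$ vanishes on the diagonal, is cone-continuous in the first variable, and satisfies a sign condition weaker than the pseudo triangle inequality. First, suppose that the constraint set is compact and the zero lower level sets of $f(x,\cdot)$ are connected. We prove that the components of the weakly efficient solution set correspond bijectively to those of the constraint set. This strengthens a theorem of Anh, Anh, Duoc, Khanh and Thu under weaker hypotheses. Next, if $f$ is also jointly cone-lower semicontinuous and the level sets are acyclic, we show that the two sets have the same Čech cohomology. Finally, for compact semialgebraic problems with a continuous bifunction, the triangle inequality and contractible level sets, we show that the inclusion of the solution set is a simple homotopy equivalence. Conversely, any two simple homotopy equivalent compact polyhedra are, up to homeomorphism, the solution sets of two such problems on a common constraint set.

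**Keywords.** Connectedness; Čech cohomology; Equilibrium problem; Simple homotopy type; Triangle inequality.

## 1. Introduction

Vector equilibrium problems give a common format to vector optimization problems and vector variational inequalities. Given a constraint set $X$, an ordering cone $C$ and a vector bifunction $f$, a point $x\in X$ is weakly efficient if $f(x,z)\notin-\operatorname{int}C$ for all $z\in X$. There are usually many such points, and the topology of the set that they form has been studied for a long time.

The first question about this set is whether it is connected. In [2], Warburton proved connectedness for continuous quasiconcave vector maximization on compact convex sets, and Helbig [3] treated locally convex spaces. For equilibrium problems, Gong [4] and Han and Huang [5] used linear scalarization, while Xu and Zhang [6] used a nonlinear one. All these works rest on convexity assumptions.

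The work closest to ours is that of Anh, Anh, Duoc, Khanh and Thu [1]. By [1, Theorem 4.2], the weakly efficient set is nonempty and connected if $X$ is a compact connected subset of a normed space and

- $f$ is $C$-continuous on $X\times X$ and vanishes on the diagonal;
- $f$ has the $\operatorname{int}C$-pseudo triangle inequality property;
- $f$ is naturally quasi connected $C$-convex in the second variable.

Their proof scalarizes by the oriented distance. This function was also used for nonconvex vector optimization in [7], and for set optimization by Jiménez [8]. Chen and Han [9] obtained contractibility in set and vector optimization on compact star-shaped sets under strict quasi convexlikeness. Recently, Hieu [10] proved connectedness for convex polynomial problems without boundedness. We know of no later result that weakens the hypotheses of [1, Theorem 4.2], or that determines the higher topological invariants of the solution set in that setting.

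This paper does both. We assume that $f$ vanishes on the diagonal, is $C$-continuous in the first variable, and is *sign-transitive* (Definition 3.2). Put $L(x):=\{z\in X: f(x,z)\in-C\}$. We obtain three results.

First, if $X$ is compact, or a coercivity condition holds, and the sets $L(x)$ are connected, then each component of $X$ contains exactly one component of the solution set (Theorem 4.1). Each of the three hypotheses on $f$ listed above is strictly weakened. The gain is substantial for the last one, since the hypotheses of [1] force every set $f(x,X)+C$ to be convex (Proposition 3.1). We also improve the theorem of [1] on strongly efficient solutions (Theorem 4.3).

Second, let $X$ be compact and $f$ be jointly $C$-lower semicontinuous. If the sets $L(x)$ are acyclic up to degree $k$, then the solution set has the Čech cohomology of $X$ up to degree $k$, and this range is sharp. If $X\subset\mathbb R^n$ and the sets $L(x)$ are cell-like, then the solution set has the shape of $X$ (Theorem 5.1).

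Third, consider continuous semialgebraic problems on compact sets for which the relation $z\in L(x)$ is transitive and all $L(x)$ are contractible. Then the solution set is a strong deformation retract of $X$ with zero Whitehead torsion (Theorem 5.2). Two nonempty compact polyhedra are homeomorphic to solution sets of such problems on a common constraint set if and only if they are simple homotopy equivalent (Theorem 5.3).

Instead of scalarizing, we impose the conditions $f(x,z)\notin-\operatorname{int}C$ for one point $z$ at a time, and show that the invariant in question never changes. Several ingredients are classical. The existence argument is that of Bergstrom [11] and Walker [12]. Applying a Vietoris theorem to the graph of a set-valued mapping is the method of Eilenberg and Montgomery [13]. Theorem 5.2 is in the spirit of Cohen's theorem on piecewise linear maps with contractible fibers [14], and of Barmak's simple homotopy version of Quillen's Theorem A for finite posets [15].

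## 2. Preliminaries

Throughout, $X$ is a nonempty Hausdorff space, $Y\neq\{0\}$ is a normed space, and $C\subset Y$ is a pointed closed convex cone with nonempty interior. Its dual cone is $C^*$. We write
$$y_1\preccurlyeq y_2\iff y_2-y_1\in C,\qquad y_1\prec y_2\iff y_2-y_1\in\operatorname{int}C .$$

**Definition 2.1.** [16] A mapping $g$ from a topological space into $Y$ is *$C$-lower semicontinuous* ($C$-lsc) if, for every point $x$ and every neighborhood $V$ of $g(x)$, one has $g(x')\in V+C$ for all $x'$ near $x$. It is *$C$-upper semicontinuous* ($C$-usc) if $-g$ is $C$-lsc, and *$C$-continuous* if it is both.

**Remark 2.1.** If $g$ is $C$-lsc and $D\subset Y$ is closed with $D-C\subset D$, then $g^{-1}(D)$ is closed (take $V=Y\setminus D$). If $g$ is $C$-usc, then $g^{-1}(-\operatorname{int}C)$ is open. If $g$ is $C$-continuous and $\xi\in C^*$, then $\xi\circ g$ is continuous.

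We now state the topological results that we use. A family of sets is *directed* if the intersection of any two members contains a member.

**Lemma 2.1.** (See [17, Section 6.1].)

(a) *A directed family of nonempty compact connected subsets of a Hausdorff space has a nonempty compact connected intersection.*

(b) *A compact component of a locally compact Hausdorff space is contained in a compact open subset.*

Let $\check H^q(\cdot\,;G)$ denote Čech cohomology with coefficients in an abelian group $G$. A nonempty compact space is *$k$-acyclic over $G$* if its reduced Čech cohomology vanishes in degrees $0,\dots,k$.

**Lemma 2.2.** [18, Theorems 6.9.15 and 6.6.6]

(a) (Vietoris–Begle) *A continuous surjection between compact Hausdorff spaces whose fibers are $k$-acyclic over $G$ induces isomorphisms on $\check H^q(\cdot\,;G)$ for $q\le k$.*

(b) *If $(D_i)$ is a directed family of closed subsets of a compact Hausdorff space, then $\varinjlim\check H^q(D_i;G)\to\check H^q(\bigcap_i D_i;G)$ is an isomorphism.*

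We write ANR for a metric absolute neighborhood retract, and $[A,T]$ for the set of homotopy classes of maps $A\to T$. A nonempty compact metric space is *cell-like* if every map from it into an ANR is null-homotopic. Contractible compact metric spaces are cell-like. A map $A\to B$ between compact metric spaces is a *shape equivalence* if $[B,T]\to[A,T]$ is bijective for every ANR $T$.

**Lemma 2.3.** (See [19]; part (a) is due to Sher [20].)

(a) *A continuous surjection with cell-like fibers between finite-dimensional compact metric spaces is a shape equivalence.*

(b) *If $(D_i)$ is a directed family of closed subsets of a compact metric space and $T$ is an ANR, then $\varinjlim[D_i,T]\to[\bigcap_iD_i,T]$ is bijective.*

(c) *If $A\subset B$ are compact ANRs and the inclusion is a shape equivalence, then $A$ is a strong deformation retract of $B$.*

We abbreviate "piecewise linear" to PL. There is an *elementary collapse* of a compact polyhedron $K$ to a subpolyhedron $K'$ if $K=K'\cup B$, where $(B,B\cap K')$ is PL homeomorphic to $(D\times[0,1],D\times\{0\})$ for a PL ball $D$. We say that $K$ *collapses* to $K'$ if finitely many elementary collapses lead from $K$ to $K'$.

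Let $(K,K_0)$ be a pair of connected finite simplicial complexes whose inclusion is a homotopy equivalence, and let $\pi=\pi_1(K)$. The *Whitehead torsion* of the inclusion is the torsion in $\operatorname{Wh}(\pi)$ of the $\mathbb Z\pi$-complex $C_*(\widetilde K,\widetilde K_0)$ of the universal covers, based by lifts of simplices. For a general homotopy equivalence, one uses the mapping cylinder and works componentwise. A homotopy equivalence is *simple* if its torsion vanishes.

**Lemma 2.4.** [21, 22, 23, 24]

(a) *Compositions and homotopy inverses of simple homotopy equivalences are simple. Homeomorphisms of compact polyhedra are simple, so the notion does not depend on triangulations.*

(b) *Two compact polyhedra are simple homotopy equivalent if and only if they are joined by a finite chain of compact polyhedra in which, of any two consecutive terms, one collapses to a PL copy of the other.*

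**Lemma 2.5.** [25, Section 2.2 and Theorem 9.2.1] *Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A compact semialgebraic set has a triangulation in which finitely many given closed semialgebraic subsets are subcomplexes. In particular, it is an ANR.*

## 3. Sign-Transitive Bifunctions and Their Level Sets

In this section, we introduce our hypotheses and compare them with those of [1]. Let $f:X\times X\to Y$.

**Definition 3.1.** [1]

(a) $f$ has the *triangle inequality property* if $f(x,z)\preccurlyeq f(x,y)+f(y,z)$ for all $x,y,z\in X$.

(b) $f$ has the *$\operatorname{int}C$-pseudo triangle inequality property* if $f(y,z)\prec0$ implies $f(x,z)\prec f(x,y)$ for all $x\in X$.

(c) A mapping $g:X\to Y$ is *naturally quasi connected $C$-convex* if any $x_1,x_2\in X$ lie in a connected set $K\subset X$ with $g(K)\subset[g(x_1),g(x_2)]-C$. Here the brackets denote a line segment.

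The next condition is a mixed transitivity of the kind familiar in preference theory.

**Definition 3.2.** The bifunction $f$ is *sign-transitive* if, for all $x,y,z\in X$,
$$\big[f(x,y)\preccurlyeq0\ \text{ and }\ f(y,z)\prec0\big]\ \Longrightarrow\ f(x,z)\prec0 .$$
It is *admissible* if, in addition, $f(x,x)=0$ for all $x$ and $f(\cdot,z)$ is $C$-continuous for all $z$.

**Proposition 3.1.**

(a) *The triangle inequality property implies the $\operatorname{int}C$-pseudo triangle inequality property, which implies sign-transitivity.*

(b) *If $g$ is naturally quasi connected $C$-convex and $D\subset Y$ is convex with $D-C\subset D$, then $g^{-1}(D)$ is connected.*

(c) *If $g$ is naturally quasi connected $C$-convex and $C$-lsc, then $g(X)+C$ is convex.*

*Proof.* Statement (a) follows from $C+\operatorname{int}C\subset\operatorname{int}C$. For (b), if $x_1,x_2\in g^{-1}(D)$, then the set $K$ of Definition 3.1(c) lies in $g^{-1}(D)$.

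For (c), let $a=g(x_1)$, $b=g(x_2)$ and $m\in[a,b]$. The sets $g^{-1}([a,m]-C)$ and $g^{-1}([m,b]-C)$ are closed by Remark 2.1. They cover the connected set $K$ and both meet it, so they have a common point $x$. Thus $g(x)\preccurlyeq a'$ and $g(x)\preccurlyeq b'$ for some $a'\in[a,m]$ and $b'\in[m,b]$. Since $m\in[a',b']$, we get $g(x)\preccurlyeq m$. Hence $[a,b]\subset g(X)+C$, which gives (c). □

For $x,z\in X$ and $S\subset X$, we set
$$L(x):=\{y\in X:f(x,y)\preccurlyeq0\},\qquad P(x):=\{y\in X:f(x,y)\prec0\},$$
$$U(z):=\{x\in X:f(x,z)\prec0\},\qquad W(S):=\{x\in X:P(x)\cap S=\emptyset\},$$
$$Q(x):=W(X\setminus P(x))=\{y\in X:P(y)\subset P(x)\}.$$
We call the sets $L(x)$ the *level sets* of $f$. Note that $W(\emptyset)=X$ and $W(S\cup\{z\})=W(S)\setminus U(z)$. Also, $W(S)$ is the intersection of the directed family $\{W(F):F\subset S\text{ finite}\}$.

By Proposition 3.1, the hypotheses of [1, Theorem 4.2] imply that $f$ is admissible and has connected level sets. The converse fails in all three respects.

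**Example 3.1.** Let $X=[0,1]^2$, $C=\mathbb R^2_+$, and $g(x)=(x_1+x_2,\,1-x_1^2+x_2)$. Let $\bar y=(0,\tfrac12)$, and put $w(\bar y)=2$ and $w=1$ elsewhere. Then
$$f(x,z):=w(z)\big(g(z)-g(x)\big)$$
is admissible. Decreasing the second coordinate deforms each $L(x)$ within itself onto an interval of $[0,1]\times\{0\}$, so $L(x)$ is connected.

Let $\bar x=(0,1)$ and $\bar z=(0,0)$. The mapping $f(\bar x,\cdot)$ is not $C$-continuous at $\bar y$. Since $f(\bar y,\bar z)\prec0$ and $f(\bar x,\bar z)=f(\bar x,\bar y)$, the $\operatorname{int}C$-pseudo triangle inequality fails. Finally, $g(X)+C$ contains $(0,1)$ and $(1,0)$ but not their midpoint. By Proposition 3.1(c), the continuous mapping $f(\bar y,\cdot)=g-g(\bar y)$ is not naturally quasi connected $C$-convex.

A set $Z\subset X$ is called *invariant* if $L(x)\subset Z$ for all $x\in Z$. Unions and intersections of invariant sets are invariant.

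**Lemma 3.1.** *Let $f$ be admissible, $S\subset X$ and $z\in X$. Then,*

(a) *$W(S)$ is closed, and $x\in L(x)\subset Q(x)\subset W(S)$ for all $x\in W(S)$; in particular, $W(S)$ is invariant;*

(b) *$z\in L(x)$ for all $x\in\operatorname{cl}U(z)$;*

(c) *if an invariant set $Z$ meets $U(z)$, then $z\in Z\setminus U(z)$.*

*Proof.* (a) The complement of $W(S)$ is $\bigcup_{y\in S}U(y)$, which is open by Remark 2.1. We have $x\in L(x)$ since $f(x,x)=0$. The inclusion $L(x)\subset Q(x)$ is sign-transitivity. If $P(x)$ misses $S$ and $P(y)\subset P(x)$, then $P(y)$ misses $S$.

(b) The set $\{x:f(x,z)\preccurlyeq0\}$ contains $U(z)$, and it is closed by Remark 2.1.

(c) If $x\in Z\cap U(z)$, then $z\in L(x)\subset Z$. Moreover, $z\notin U(z)$ because $f(z,z)=0$. □

## 4. Existence and Connectedness of Efficient Solution Sets

We consider the following two solution sets of the vector equilibrium problem given by $X$ and $f$.

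**Definition 4.1.** The sets of *weakly* and *strongly efficient solutions* are
$$\operatorname{WEff}(X,f):=\{x\in X: f(x,z)\not\prec0\ \ \forall z\in X\}=W(X),$$
$$\operatorname{SEff}(X,f):=\{x\in X: 0\preccurlyeq f(x,z)\ \ \forall z\in X\}.$$
The problem is *coercive* if $W(F_0)$ is compact for some finite set $F_0\subset X$.

Every problem on a compact set is coercive, with $F_0=\emptyset$. Existence follows from the argument of [11, 12], which we include for completeness.

**Lemma 4.1.** *If $f$ is admissible and the problem is coercive, then $\operatorname{WEff}(X,f)$ is nonempty and compact.*

*Proof.* By Lemma 3.1(a),(c), the set $W(F\cup\{z\})$ either equals $W(F)$ or contains $z$. By induction, $W(F)\ne\emptyset$ for every finite $F$. The sets $W(F)$ with $F\supset F_0$ finite form a directed family of nonempty compact sets, and their intersection is $\operatorname{WEff}(X,f)$. □

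The key step for connectedness needs no compactness.

**Lemma 4.2.** *Let $f$ be admissible, and assume that each $L(x)$ lies in a single component of $Q(x)$. Then, $Z\cap W(F)$ is nonempty, closed and connected for every component $Z$ of $X$ and every finite $F\subset X$.*

*Proof.* Put $Z_F:=Z\cap W(F)$, which is closed. Let $K(x)$ be the component of $Q(x)$ containing $L(x)$. It is connected and contains $x$, so Lemma 3.1(a) gives
$$L(x)\subset K(x)\subset Z_F,\qquad\forall x\in Z_F.\tag{4.1}$$
In particular, $Z_F$ is invariant.

We use induction on the size of $F$, starting from $Z_\emptyset=Z$. Suppose that $Z_F$ is nonempty and connected, and let $F'=F\cup\{z\}$. We may assume that $Z_{F'}\ne Z_F$. Then $z\in Z_{F'}$ by Lemma 3.1(c). Write $Z_{F'}=A\cup B$ with $A,B$ closed and disjoint and $z\in A$. We must show that $B=\emptyset$.

Suppose that $x\in B\cap\operatorname{cl}U(z)$. By Lemma 3.1(b) and (4.1) for $F'$, the set $K(x)$ is a connected subset of $Z_{F'}$ containing both $x\in B$ and $z\in A$. This is impossible. Hence $B\cap\operatorname{cl}U(z)=\emptyset$, and
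$$Z_F=B\cup\big(A\cup(Z_F\cap\operatorname{cl}U(z))\big)$$
is a union of two disjoint closed sets. The second one contains $z$, so $B=\emptyset$. □

**Theorem 4.1.** *Let $X$ be a nonempty Hausdorff space. Assume that*

(i) *$f(x,x)=0$ for all $x\in X$, and $f(\cdot,z)$ is $C$-continuous for all $z\in X$;*

(ii) *$f$ is sign-transitive;*

(iii) *$L(x)$ is connected for all $x\in X$.*

*Then, the following statements hold.*

(a) *If the problem is coercive, in particular if $X$ is compact, then $\operatorname{WEff}(X,f)$ is nonempty and compact, and $Z\mapsto Z\cap\operatorname{WEff}(X,f)$ is a bijection from the components of $X$ onto those of $\operatorname{WEff}(X,f)$. Thus $\operatorname{WEff}(X,f)$ is connected if and only if $X$ is.*

(b) *If $X$ is connected and locally compact, then either $\operatorname{WEff}(X,f)$ is nonempty, compact and connected, or it has no compact component.*

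*Proof.* Write $E:=\operatorname{WEff}(X,f)$. Since $L(x)$ is a connected subset of $Q(x)$, Lemma 4.2 applies.

(a) The set $E$ is nonempty and compact by Lemma 4.1. Let $Z$ be a component of $X$. The sets $Z\cap W(F)$ with $F\supset F_0$ finite form a directed family of nonempty compact connected sets. By Lemma 2.1(a), $Z\cap E$ is nonempty and connected. Every connected subset of $E$ lies in one component of $X$, so these sets are exactly the components of $E$.

(b) The set $E$ is closed, hence locally compact. Suppose that it has a compact component. By Lemma 2.1(b), it has a nonempty compact relatively open subset $D$. Since $E\setminus D$ is closed, there is an open set $O\supset D$ whose closure is compact and misses $E\setminus D$.

The compact set $\operatorname{bd}O$ misses $E$, so it misses $W(F)$ for some finite $F$. By Lemma 4.2, $W(F)$ is connected. It meets $O$, and therefore lies in $O$. Thus $W(F)$ is compact, and (a) applies. □

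**Remark 4.1.** By Proposition 3.1, Theorem 4.1(a) contains [1, Theorem 4.2], and Example 3.1 shows that it is strictly more general. Taking $f(x,z)=g(z)-g(x)$, it also contains Warburton's theorem for compact convex sets [2]. Alternatives of the type (b) are known for strictly quasiconcave maximization [26] and for monotone vector variational inequalities [27].

The next two examples show that the assumptions cannot be dropped.

**Example 4.1.** Let $Y=\mathbb R$ and $C=\mathbb R_+$. In each case below, $X$ is a compact interval, $f$ vanishes on the diagonal, and $\operatorname{WEff}(X,f)$ consists of the two endpoints.

(a) Let $X=[0,1]$ and $f(x,z)=\max\{z-x,(1-x)(z-x)\}$. Then $f$ is continuous and convex in $z$, and $L(x)=[0,x]$. Only (ii) fails. Since $f(x,z)\ge z-x$, the sum of $f$ along any cycle is nonnegative. So (ii) cannot be replaced by the cyclic antimonotonicity used for existence in [28].

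(b) Let $X=[-1,1]$ and $f(x,z)=x^2-z^2$. Only (iii) fails.

(c) Let $X=[-1,1]$, with $f(x,z)=|x|-|z|$ if $xz\ge0$ and $f(x,z)=1$ otherwise. Then (ii) and (iii) hold, and each $f(\cdot,z)$ is lower semicontinuous.

(d) Let $X=[-1,1]$. Put $f(x,z)=-1$ if $|x|<|z|=1$, $f(x,z)=1$ if $|x|=1$ and $z\ne x$, and $f(x,z)=0$ otherwise. Then (ii) and (iii) hold, and each $f(\cdot,z)$ is upper semicontinuous.

**Example 4.2.** Consider the closed convex set
$$X=\{(u,t,s)\in\mathbb R^3:0\le u\le1,\ t\ge1,\ s\ge u^2/t\}.$$
Let $C=\mathbb R^2_+$, $g(u,t,s)=(-u,s)$ and $f(x,z)=g(z)-g(x)$. Then (i)–(iii) hold. A point with $u=1$ or $s=0$ minimizes one component of $g$. Any other point is strictly improved by $(1,t',1/t')$ for large $t'$. Hence $\operatorname{WEff}(X,f)$ has the two unbounded components $X\cap\{u=1\}$ and $X\cap\{s=0\}$. So coercivity is needed in (a) even for convex data; compare the second question at the end of [10].

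The condition in Lemma 4.2 is exactly what makes all the sets $W(S)$ connected.

**Theorem 4.2.** *Let $X$ be compact and connected, and let $f$ be admissible. Then, $W(S)$ is connected for every $S\subset X$ if and only if each $L(x)$ lies in a single component of $Q(x)$.*

*Proof.* Sufficiency follows from Lemmas 4.2 and 2.1(a). For necessity, $Q(x)=W(X\setminus P(x))$ is connected and contains $L(x)$. □

We now turn to strongly efficient solutions.

**Theorem 4.3.** *Let $X$ be compact and connected. Assume that*

(i) *$f(x,x)=0$ for all $x\in X$, and $f(\cdot,z)$ is $C$-continuous for all $z\in X$;*

(ii) *$f$ has the triangle inequality property;*

(iii) *$\{z\in X:\xi(f(x,z))\le0\}$ is connected for all $x\in X$ and $\xi\in C^*$;*

(iv) *for all $x,z\in X$, there is $z'\in X$ with $f(x,z')\preccurlyeq f(x,z)$ and $f(x,z')\preccurlyeq0$.*

*Then, $\operatorname{SEff}(X,f)$ is nonempty, compact and connected.*

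*Proof.* For $\xi\in C^*$, Theorem 4.1(a) applies to the real bifunction $\xi\circ f$. Hence
$$E_\xi:=\{x\in X:\xi(f(x,z))\ge0\ \ \forall z\in X\}$$
is nonempty, compact and connected. By the bipolar theorem, $\operatorname{SEff}(X,f)=\bigcap_{\xi\in C^*}E_\xi$.

Let $\xi,\xi'\in C^*$. If $\xi(f(x,z))<0$, then the point $z'$ of (iv) satisfies $(\xi+\xi')(f(x,z'))<0$. By symmetry, $E_{\xi+\xi'}\subset E_\xi\cap E_{\xi'}$. The family is therefore directed, and Lemma 2.1(a) applies. □

**Remark 4.2.** In [1, Theorem 4.4], $f$ is jointly $C$-continuous, and each $f(x,\cdot)$ is naturally quasi connected $C$-convex and downward directed (any two values have a common lower bound among the values). Proposition 3.1(b) then gives (iii), and directedness for the pair $z,x$ gives (iv). So Theorem 4.3 contains that result.

## 5. Cohomology and Homotopy Type of Weakly Efficient Solution Sets

We first show that an invariant which treats the level sets as points cannot distinguish $X$ from the solution set.

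**Lemma 5.1.** *Let $X$ be compact, and let $f$ be admissible and $C$-lsc on $X\times X$. Let $h$ be a contravariant functor to sets, defined on the nonempty closed subsets of $X$ and of $X\times X$ and the continuous maps between them. Assume that*

(i) *$h(p)$ is bijective for every continuous surjection $p$ each of whose fibers is a point or is homeomorphic to some $L(x)$;*

(ii) *$\varinjlim h(D_i)\to h(\bigcap_iD_i)$ is bijective for every directed family of nonempty closed subsets of $X$.*

*Then, $h(X)\to h(\operatorname{WEff}(X,f))$ is bijective.*

*Proof.* We proceed in three steps.

**Step 1.** For a nonempty closed invariant set $Z$, put
$$\Gamma_Z:=\{(x,y):x\in Z,\ y\in L(x)\}\subset Z\times Z.$$
This set is compact by Remark 2.1. Let $p_Z,q_Z:\Gamma_Z\to Z$ be the first and second projections, and let $\delta:Z\to\Gamma_Z$ be the diagonal map. By (i), $h(p_Z)$ is bijective. Since $h(\delta)h(p_Z)=\mathrm{id}=h(\delta)h(q_Z)$, the map $h(\delta)$ is bijective and
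$$h(p_Z)=h(q_Z).\tag{5.1}$$

**Step 2.** Let $Z=W(F)$ and $Z'=W(F\cup\{z\})$, with $F$ finite. We show that the inclusion $i:Z'\to Z$ induces a bijection. We may assume that $Z'\ne Z$, so that $z\in Z'$ by Lemma 3.1(c). Consider the compact set
$$\Sigma:=\Gamma_{Z'}\cup\big((Z\cap\operatorname{cl}U(z))\times\{z\}\big)\subset Z\times Z',$$
with projections $p:\Sigma\to Z$ and $q:\Sigma\to Z'$. By Lemma 3.1(b), we have inclusions
$$\Gamma_{Z'}\xrightarrow{\ j\ }\Sigma\xrightarrow{\ l\ }\Gamma_Z,$$
and the fiber of $p$ over $x\in Z'$ is $\{x\}\times L(x)$. Over $x\in Z\setminus Z'$, the fiber is the single point $(x,z)$. Hence $h(p)$ is bijective.

From $iq=q_Zl$, $p=p_Zl$ and (5.1), we obtain $h(q)h(i)=h(p)$. So $h(i)$ is injective.

Given $a\in h(Z')$, choose $b\in h(Z)$ with $h(p)b=h(q)a$. Apply $h(j)$, and use $pj=ip_{Z'}$, $qj=q_{Z'}$ and (5.1) for $Z'$. This gives
$$h(p_{Z'})h(i)b=h(q_{Z'})a=h(p_{Z'})a.$$
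Thus $h(i)b=a$, and $h(i)$ is surjective.

**Step 3.** By induction, $h(X)\to h(W(F))$ is bijective for every finite $F$. Assumption (ii) completes the proof. □

**Theorem 5.1.** *Let $X$ be compact, and let $f$ be admissible and $C$-lsc on $X\times X$.*

(a) *If every $L(x)$ is $k$-acyclic over $G$, then the restriction map*
$$\check H^q(X;G)\to\check H^q(\operatorname{WEff}(X,f);G)$$
*is an isomorphism for all $q\le k$.*

(b) *If $X\subset\mathbb R^n$ and every $L(x)$ is cell-like, then the inclusion $\operatorname{WEff}(X,f)\subset X$ is a shape equivalence. If, moreover, both sets are ANRs, then $\operatorname{WEff}(X,f)$ is a strong deformation retract of $X$.*

*Proof.* For (a), the functor $h=\check H^q(\cdot\,;G)$ satisfies the assumptions of Lemma 5.1 by Lemma 2.2. For (b), all closed subsets of $X$ and $X\times X$ are finite-dimensional. So, for every ANR $T$, the functor $h=[\,\cdot\,,T]$ satisfies these assumptions by Lemma 2.3(a),(b). The last assertion is Lemma 2.3(c). □

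**Example 5.1.** Let $C=\mathbb R_+$, $G=\mathbb Z$ and $f(x,z)=g(z)-g(x)$.

(a) If $X$ is the closed unit ball of $\mathbb R^{k+2}$ and $g(x)=-\|x\|$, then the solution set is the sphere $S^{k+1}$. If $X=S^{k+1}$ and $g(x)=x_1$, then it is a point. In both cases all level sets are $k$-acyclic. Hence, in degree $k+1$, restriction can fail to be surjective and can fail to be injective.

(b) Let $D\subset\mathbb C$ be the closed topologist's sine curve. Let $\varphi$ map its complement in the Riemann sphere conformally onto the exterior of the unit disc, fixing $\infty$. Put $g=\log|\varphi|$ off $D$, $g=0$ on $D$, and $X=\{g\le1\}$. Then $g$ is continuous, and $\{g\le c\}$ is a closed topological disc for each $c>0$. The nested intersection $D$ of these discs is cell-like. So Theorem 5.1(b) applies on the disc $X$, but the solution set $D$ is not arcwise connected. Thus shape equivalence cannot be replaced by homotopy equivalence in general.

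For semialgebraic data, the conclusion can be made finer than homotopy equivalence.

**Definition 5.1.** The problem $(X,f)$ is *tame* if

(i) $X\subset\mathbb R^n$ is compact, $Y=\mathbb R^m$, and $X$, $C$ and $f$ are semialgebraic;

(ii) $f$ is continuous and vanishes on the diagonal;

(iii) $f$ is sign-transitive, and $L(y)\subset L(x)$ whenever $y\in L(x)$;

(iv) every $L(x)$ is contractible.

Both parts of (iii) follow from the triangle inequality property. We need the following form of a standard vanishing criterion for torsion; compare [23, §20].

**Lemma 5.2.** *Let a finite simplicial complex $K$ be the union of subcomplexes $K_0$ and $M$. If the inclusion $K_0\to K$ is a homotopy equivalence and the inclusion $M\to K$ is null-homotopic, then $K_0\to K$ is simple.*

*Proof.* The complex $M$ lies in one component of $K$, and all other components lie in $K_0$. So we may assume that $K$ is connected, with fundamental group $\pi$.

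Being null-homotopic, $M\to K$ lifts to $\widetilde K$. The images under this lift of the simplices of $M$ not in $K_0$ form a basis of $C_*(\widetilde K,\widetilde K_0)$. The lift commutes with taking faces, so
$$C_*(\widetilde K,\widetilde K_0)=\mathbb Z\pi\otimes_{\mathbb Z}C_*(K,K_0)$$
as based complexes. The complex $C_*(K,K_0)$ is acyclic. Hence the torsion lies in the image of the Whitehead group of the trivial group, which is zero. □

**Theorem 5.2.** *Let $(X,f)$ be tame. Then, $\operatorname{WEff}(X,f)$ is a compact semialgebraic strong deformation retract of $X$, and its inclusion in $X$ is a simple homotopy equivalence.*

*Proof.* By Lemmas 4.1 and 2.5, $E:=\operatorname{WEff}(X,f)$ is nonempty, compact and semialgebraic.

**Step 1.** *If $Z\supset E$ is a compact semialgebraic invariant set, then $E$ is a strong deformation retract of $Z$.*

For $x\in Z$, we have $P(x)\subset L(x)\subset Z$. So the restriction of $f$ to $Z\times Z$ has the same level sets as $f$, and its weakly efficient set is $Z\cap E=E$. Both $Z$ and $E$ are ANRs, and Theorem 5.1(b) applies. In particular, this covers $Z=X$.

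**Step 2.** *$X$ is a finite union of compact semialgebraic invariant sets $M_1,\dots,M_N$ whose inclusions in $X$ are null-homotopic.*

Fix $x\in X$. By Lemma 2.5, $L(x)$ is a subcomplex of a triangulation of $X$. It therefore has an open neighborhood $O$ in $X$ which deformation retracts onto it, and $O$ is contractible.

Since $L$ has closed graph and $X$ is compact, the set $\{y\in X:L(y)\subset O\}$ is open in $X$. So it contains the intersection $B$ of $X$ with a closed ball of positive radius centered at $x$. Put $M:=\bigcup_{y\in B}L(y)$. This set is a projection of a compact semialgebraic set, and it is invariant by Definition 5.1(iii). Moreover, $B\subset M\subset O$. Finitely many of the neighborhoods $B$ cover $X$, which proves the claim.

**Step 3.** Put $Z_0:=E$ and $Z_j:=Z_{j-1}\cup M_j$, so that $Z_N=X$. Triangulate $X$ so that $E$ and all $M_j$ are subcomplexes.

By Step 1, every inclusion $E\to Z_j$ is a homotopy equivalence. Hence so are $Z_{j-1}\to Z_j$ and $Z_j\to X$. Since $M_j\to X$ is null-homotopic, it follows that $M_j\to Z_j$ is null-homotopic. By Lemma 5.2, each inclusion $Z_{j-1}\to Z_j$ is simple. Their composition $E\to X$ is simple by Lemma 2.4(a). □

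Finally, we prove the converse. The bifunction that we construct has the form familiar from Ekeland's principle; see [29].

**Theorem 5.3.**

(a) *Let a compact polyhedron $X$ collapse to a nonempty subpolyhedron $K$. Then, there is a PL bifunction $f:X\times X\to\mathbb R$ with the triangle inequality property such that $(X,f)$ is tame for $C=\mathbb R_+$, and $\operatorname{WEff}(X,f)=K$. If $K$ is connected, then $f$ is also naturally quasi connected $\mathbb R_+$-convex in the second variable.*

(b) *Two nonempty compact polyhedra are homeomorphic to the weakly efficient solution sets of two tame problems with the same constraint set if and only if they are simple homotopy equivalent.*

*Proof.* Steps 1–3 prove (a), and Step 4 proves (b).

**Step 1.** We construct a PL retraction $r:X\to K$, a PL function $g:X\to[0,\infty)$ with $g^{-1}(0)=K$, and a homotopy $H_t:X\to X$ from the identity to $r$ which fixes $K$, such that
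$$r\circ H_t=r,\qquad g\circ H_t\le g,\qquad\forall t\in[0,1].\tag{5.2}$$

We use induction on the number of elementary collapses. If $X=K$, take $g=0$ and $r=H_t=\mathrm{id}$. Otherwise, write the first collapse as $X=X'\cup(D\times[0,1])$, where the two pieces meet in $D\times\{0\}$. Let $r',g',H'$ be the objects constructed for $X'$.

On $D\times[0,1]$, put $\rho_t(y,s)=(y,(1-t)s)$ and $\mu(y,s)=s$. On $X'$, put $\rho_t=\mathrm{id}$ and $\mu=0$. Define
$$r:=r'\circ\rho_1,\qquad g:=g'\circ\rho_1+\mu,$$
and let $H$ be the homotopy $\rho_t$ followed by the homotopy $H'_t\circ\rho_1$. Then $g^{-1}(0)=K$. The first homotopy satisfies (5.2) because $\rho_1\circ\rho_t=\rho_1$ and $\mu\circ\rho_t\le\mu$. The second one does so by the induction hypothesis.

**Step 2.** Triangulate $K$ with vertices $1,\dots,N$, and let $\lambda_1,\dots,\lambda_N$ be the barycentric coordinates. After multiplying $g$ by a positive constant, we may assume that $g<1/N$. For $a,b\in K$, put
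$$d(a,b):=\max_{1\le v\le N}\big(\lambda_v(a)-\lambda_v(b)\big).$$
Then $d(a,a)=0$ and $d$ satisfies the triangle inequality. Also $d\ge0$, because the coordinates sum to one. Define
$$f(x,z):=g(z)-g(x)+d(r(x),r(z)).$$
This bifunction is PL, hence continuous and semialgebraic. It vanishes on the diagonal and has the triangle inequality property.

If $x\in K$, then $f(x,\cdot)\ge0$. If $x\notin K$, then $f(x,r(x))=-g(x)<0$. Therefore $\operatorname{WEff}(X,f)=K$.

**Step 3.** Fix $x\in X$ and $\alpha\in\mathbb R$, and put $a:=r(x)$ and $c:=\alpha+g(x)$. The set
$$\{z:f(x,z)\le\alpha\}=\{z:g(z)+d(a,r(z))\le c\}$$
is empty if $c<0$. If $c\ge0$, then by (5.2) the homotopy $H$ deformation retracts it onto
$$B:=\{b\in K:\lambda_v(b)\ge\lambda_v(a)-c\ \text{ for all }v\}.$$

Let $\sigma:=\{v:\lambda_v(a)>c\}$. If $\sigma=\emptyset$, then $B=K$. Otherwise, $\sigma$ spans a simplex of $K$. Let $e$ be the point of this simplex with
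$$\lambda_v(e)=\lambda_v(a)\Big/\sum_{u\in\sigma}\lambda_u(a),\qquad v\in\sigma .$$
Then $e\in B$. Every $b\in B$ has $\lambda_v(b)>0$ for all $v\in\sigma$, so the smallest simplex containing $b$ also contains $e$. The inequalities defining $B$ are linear on this simplex, so $[b,e]\subset B$. Thus $B$ is star-shaped and contractible.

For $\alpha=0$, we have $c=g(x)<1/N\le\max_v\lambda_v(a)$, so $\sigma\ne\emptyset$. Hence $L(x)$ is contractible, and $(X,f)$ is tame.

If $K$ is connected, then all the sets $\{z:f(x,z)\le\alpha\}$ are connected. Given $z_1,z_2\in X$, the one with $\alpha=\max\{f(x,z_1),f(x,z_2)\}$ meets the requirement of Definition 3.1(c). This proves (a).

**Step 4.** Necessity in (b) follows from Theorem 5.2 and Lemma 2.4(a).

For sufficiency, join the two polyhedra by a chain $K_0,\dots,K_l$ as in Lemma 2.4(b). We construct compact polyhedra $X_j$ which collapse both to a copy of $K_0$ and to a copy of $K_j$. Start with $X_0=K_0$. If $K_j$ collapses to a copy of $K_{j+1}$, take $X_{j+1}=X_j$. If $K_{j+1}$ collapses to a copy of $K_j$, glue $X_j$ and $K_{j+1}$ along their copies of $K_j$. Each piece collapses to the common part, so the union $X_{j+1}$ collapses both to $X_j$ and to $K_{j+1}$. Applying (a) twice to $X_l$ completes the proof. □

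**Example 5.2.** The lens spaces $L_{7,1}$ and $L_{7,2}$ are homotopy equivalent but not simple homotopy equivalent [23, Chapter V]. Pair a PL homotopy equivalence $L_{7,2}\to L_{7,1}$ with a PL embedding $L_{7,2}\to[0,1]^7$. This embeds $L_{7,2}$ as a strong deformation retract of $X=L_{7,1}\times[0,1]^7$. By Theorem 5.3(a), $L_{7,1}\times\{0\}$ is the solution set of a tame problem on $X$. By Theorem 5.2, no tame problem on $X$ has a solution set homeomorphic to $L_{7,2}$. Thus the torsion statement in Theorem 5.2 is strictly stronger than the retraction statement.
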